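# The Exact Trade-off between Feedback Rank, Timescale Range and Transient Amplification in Gaussian Neuronal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random rate network with gain $g>1$ has extensively many unstable modes. Low-rank feedback can remove them, at the price of large transients. We determine this price, and how far heterogeneous timescales lower it, for $N$ neurons with dense Gaussian couplings. Let $K$ be the least peak amplification of the linearized dynamics attainable with feedback of rank $r$ and timescales obeying $\log(\tau_{\max}/\tau_{\min})\le\Lambda$, both chosen with full knowledge of the couplings. We prove that
$$r\,\Lambda\,\log K=(\gamma(g)+o(1))\,N$$
for an explicit elementary function $\gamma$, provided $1\ll\Lambda\ll N^{1/12}$ and $\Lambda\ell\ll r\ll N/(\Lambda\ell)$, where $\ell=\Lambda+\log N$. For prescribed timescales and gains in a polynomial range, we obtain the exact exponent of $K$ as the maximum of a Green potential of the unstable spectrum, up to an explicit error. The main tool is a bound on exponentially small singular values that holds for all such timescales and gains simultaneously. It also shows that, for timescales in a fixed interval and bounded, at least inverse-polynomial gains, training cannot move the spectrum a fixed distance to the left of the edge predicted by Chotibut, Evnin and Horinouchi without transients of size $\exp[cN/(r+\log N)]$, for any $r\le cN/\log N$.

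## I. Introduction

When the time constants of a recurrent network are trained, they become diverse, and performance improves [1]. To understand the resulting dynamics, Chotibut, Evnin and Horinouchi [2] modeled the Jacobians of such networks as random matrices with heterogeneous timescales and gains. Using field-theoretic methods, they derived the spectral edge in the limit of large connectivity. Related formulas appear in [3,4].

These formulas leave the value of heterogeneity unclear. Timescales reshape the spectrum, but they drop out of the condition for the edge to cross the imaginary axis, which remains the classical one [5,6]. Moreover, the formulas treat timescales and gains as independent of the couplings. Trained timescales are not independent of them, and neither are the gains at an equilibrium. Such dependence can matter. Fisher and Fuller showed that widely separated, suitably placed timescales stabilize any matrix with a nested sequence of principal minors of the right signs [7]. Numerical studies also find substantial effects of placement [8,9].

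To pose a definite question, consider
$$\tau_i\dot x_i=-x_i+\sum_j (X+M)_{ij}\,\sigma(x_j)+\text{constant inputs}.\tag{1}$$
Here $X$ is a random background, and $M$ is a learned matrix of rank at most $r$, as produced by $r$ feedback loops [10]. The Jacobian at an equilibrium $x^*$ is
$$J=T^{-1}\big[-I+(X+M)H\big],\qquad T=\operatorname{diag}(\tau_i),\quad H=\operatorname{diag}(h_i),\quad h_i=\sigma'(x_i^*).\tag{2}$$
Eigenvalues alone say little about the difficulty of stabilizing (2), because a single loop can generically place all of them at will [11]. The difficulty shows up in the *peak amplification*
$$K(J)=\sup_{t\ge0}\|e^{tJ}\|.$$
Large transients in stabilized networks are familiar from simulations [12], and the role of transient amplification is among the questions raised in [2]. Control theory supplies integral constraints on feedback [13] and exponential lower bounds on control energy [14,15]. To our knowledge, the optimal exponent of $K$ for a random network was not known, even for equal timescales.

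In this work we find that exponent for dense Gaussian $X$, within the parameter ranges stated in Sec. II. It is a functional of the joint distribution of timescales and gains. Except at very small rank, adapting their placement to $X$ does not improve it. The distribution itself matters greatly: optimizing it gives a law in which feedback rank, logarithmic timescale range and logarithmic amplification enter only through their product.

*Outline.* Section II defines the ensemble and states the results. Section III develops estimates that survive arbitrary training. Section IV converts them into matching bounds on amplification, and then treats bounded and broad timescale ranges. Section V discusses what remains open. The appendices contain the Gaussian averages and the optimization over timescale distributions.

## II. From trained networks to an extremal problem for transients

### A. The ensemble and its Green potential

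Throughout, $X$ is $N\times N$ with independent real $\mathcal N(0,1/N)$ entries. The coupling strength is absorbed into the gains. This is the dense counterpart of the inhibitory block in [2]. A nonzero mean weight is a rank-one term and can be included in $M$.

Fix $\ell=\ell(N)\ge\log N$ and put $b=e^\ell$. Call $(T,H)$ *admissible* if all $\tau_i,h_i$ lie in $[1/b,b]$. Polynomial ranges correspond to $\ell=O(\log N)$. Write $J_0$ for (2) with $M=0$, and define
$$K_r(T,H)=\inf\{K(J):M\text{ real},\ \operatorname{rank}M\le r\}.$$
No restriction is placed on $\|M\|$. Since $T$ and $H$ are invertible, $J-J_0$ ranges over all real matrices of rank at most $r$.

Let $\langle\cdot\rangle$ denote the average over neurons. For $\Re z\ge0$, set
$$U(z)=\max_{u\ge0}\ \frac12\left[\left\langle\log\Big(1+\frac{u\,h^2}{|1+z\tau|^2}\Big)\right\rangle-u\right].\tag{3}$$
The expression is concave in $u$, and its maximizer is at most $1$. Stationarity in $u$ is the saddle-point equation of [2]. The region $U>0$ is bounded by their spectral edge, $\langle h^2|1+z\tau|^{-2}\rangle=1$.

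For $\Re z>0$, define
$$\omega_z(dy)=\frac{\Re z}{\pi|z-iy|^2}\,dy,\qquad G(z)=\int U(iy)\,\omega_z(dy)-U(z),\qquad \mathcal G(T,H)=\sup_{\Re z>0}G(z).\tag{4}$$
Thus $G$ is the electrostatic potential of the predicted unstable eigenvalues when the imaginary axis is grounded. It depends only on the empirical distribution of the pairs $(\tau_i,h_i)$.

### B. Main results

"With high probability" means with probability tending to one as $N\to\infty$. We abbreviate
$$\mathcal E=\ell r+\ell^2N^{3/4}.$$

**Theorem 1 (the price of stability).** *There is an absolute constant $C$ with the following properties.*

*(a) For any deterministic admissible $(T,H)$, with high probability, for all $1\le r\le N$,*
$$\big|\,r\log K_r(T,H)-N\mathcal G(T,H)\big|\le C\mathcal E .$$
*The upper bound is achieved by an asymptotically stable $J$.*

*(b) With high probability, simultaneously for all admissible $(T,H)$, all $0\le r\le N$, and all real $M$ of rank at most $r$ with $K(J)<\infty$,*
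$$N\mathcal G(T,H)\le r\log K(J)+C\sqrt{N\ell\log K(J)}+C\mathcal E .$$

In (b), the matrices $T,H,M$ may depend on $X$ in any way. Suppose the ranges are polynomial and $\mathcal G$ is of order one. Then (a) gives $K_r=\exp[(\mathcal G+o(1))N/r]$ for $1\le r\ll N/\log N$. Part (b) shows that no placement of the same timescales and gains improves this exponent once $r\gg\log N$.

For $g>1$, put
$$\gamma(g)=\frac{\alpha_g^2}{2}-\frac{\alpha_g\sqrt{g^2-1}-\log g}{g^2},\qquad \alpha_g=\arccos\frac1g .\tag{5}$$
This behaves as $(g-1)^2$ near the transition and tends to $\pi^2/8$ as $g\to\infty$.

**Theorem 2 (the trade-off).** *Fix $g>1$. Let $K^*$ be the infimum of $K_r(T,gI)$ over all positive diagonal $T$ with $\log(\tau_{\max}/\tau_{\min})\le\Lambda$. Put $\ell=\Lambda+\log N$, and suppose that*
$$\Lambda\to\infty,\qquad \Lambda=o(N^{1/12}),\qquad \frac{r}{\Lambda\ell}\to\infty,\qquad \frac{r\Lambda\ell}{N}\to0 .$$
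*Then $r\Lambda\log K^*/N\to\gamma(g)$ in probability.*

The last result says what survives of the spectral edge after training.

**Corollary 3 (the trained edge).** *For $0<\varepsilon<1$ and $R\ge1$ there is $c>0$ such that the following holds with high probability. For all $\tau_i\in[1,R]$, all $h_i\in[N^{-R},R]$, all real $M$ of rank $r\le cN/\log N$, and all real $x\ge-(1-\varepsilon)/\tau_{\max}$,*
$$\Big\langle\frac{h^2}{(1+x\tau)^2}\Big\rangle\ge1+\varepsilon\quad\Longrightarrow\quad \sup_{t\ge0}e^{-xt}\|e^{tJ}\|\ge c\exp\frac{cN}{r+\log N}.$$

In particular, this applies to every equilibrium of (1) whose gains lie in the stated range.

*Analytic strategy.* The logarithmic modulus of a stable characteristic polynomial is harmonic in the right half-plane. The potential $NU$ fails to be harmonic by $N\mathcal G$, and each feedback loop can compensate for about $\log K$ of this defect. Trained timescales and gains might also compensate, by creating exponentially small singular values. Concentration of measure cannot see these. We control them by showing that they place $X$ near an algebraic set whose codimension exceeds the number of trained parameters. For the converse, we divide the unstable eigenvalues among the loops and reflect them across the imaginary axis.

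## III. Determinants and small singular values under arbitrary training

Write $P(\zeta)=\zeta-J_0$, and let $s_j(\cdot)$ denote singular values. We take $N$ large and work on the event $\|X\|\le3$, which has high probability. On it, $\|J_0\|\le4b^2$.

### A. The Hermitized determinant

The predicted value of $\log|\det P(\zeta)|$ is
$$\Theta(\zeta)=NU(\zeta)+\sum_i\log|\zeta+1/\tau_i| .$$

**Lemma 4.** *With high probability, for all admissible $(T,H)$, all $\zeta$ with $\Re\zeta\ge0$ and $|\zeta|\le b^{11}$, all $(N-r)\times N$ matrices $\Pi$ with orthonormal rows, and all $A\ge3$,*
$$\Big|\sum_j\log\max\{s_j(\Pi P(\zeta)),\,b^{-A}\}-\Theta(\zeta)\Big|\le CA\,\mathcal E .\tag{6}$$

*Proof.* We have $P=T^{-1}YH$, where $Y=D-X$ and $D=(I+\zeta T)H^{-1}$. For any complex diagonal $D$, put
$$\varphi_\eta(D)=\tfrac12\log\det(Y^*Y+\eta^2),\qquad L(D)=\max_{u\ge0}\tfrac12\Big[\sum_i\log(|D_i|^2+u)-Nu\Big].$$
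Then $\Theta=L(D)+\sum_i\log(h_i/\tau_i)$.

The function $\varphi_\eta$ is $\sqrt N/(2\eta)$-Lipschitz in $Y$ for the Frobenius norm. Gaussian concentration therefore gives
$$\mathbb E\,e^{t(\varphi_\eta-\mathbb E\varphi_\eta)}\le e^{t^2/(8\eta^2)}\qquad(t\in\mathbb R).\tag{7}$$
For $N^{-1/4}\le\eta\le2N^{-1/4}$, Appendix A proves that
$$|\mathbb E\varphi_\eta(D)-L(D)|\le CN^{3/4}\log N .\tag{8}$$
The diagonal matrices with $\|D\|\le b^{14}$ have an $N^{-2}$-net of size $e^{CN\ell}$. Now fix $\eta=N^{-1/4}$. By (7), (8) and a union bound, with high probability both $\varphi_\eta$ and $\varphi_{2\eta}$ are within $C\ell N^{3/4}$ of $L(D)$ for all such $D$. Hence
$$\sum_j\frac12\log\frac{s_j(Y)^2+4\eta^2}{s_j(Y)^2+\eta^2}\le C\ell N^{3/4}.$$
Each summand dominates both $\frac13\mathbf 1\{s_j\le\eta\}$ and $\frac12\log(s_j^2+\eta^2)-\log\max\{s_j,\eta\}$.

Obtain $\hat Y$ from $Y$ by raising all singular values below $\eta$ to $\eta$, and put $\hat P=T^{-1}\hat YH$. It follows that
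$$\operatorname{rank}(\hat P-P)\le C\ell N^{3/4},\qquad \big|\log|\det\hat P|-\Theta\big|\le C\ell N^{3/4}.$$
All singular values of $\hat P$ lie in $[b^{-3},b^{12}]$. By interlacing, the numbers of singular values of $\hat P$ and of $\Pi P$ exceeding any $t>0$ differ by at most $r+C\ell N^{3/4}$. Integrating this bound against $dt/t$ over $[b^{-A},b^{12}]$ gives (6). The $r$ missing singular values add at most $rA\ell$. ∎

For *fixed* admissible $(T,H)$ and fixed $\zeta$, Appendix A also gives
$$\mathbb P\{s_{\min}(P(\zeta))\le\epsilon\}\le2b^4\epsilon .\tag{9}$$
This is of no use after training, so singular values below the cutoff in (6) need a different argument.

### B. From approximate eigenvalues to exact ones

**Lemma 5.** *Let $S$ be a real square matrix with $\|S\|\le B$, where $B\ge200$. Suppose $|\zeta_a|\le B$ for $a=1,\dots,m$, and that the $2m$ numbers $\zeta_a,\bar\zeta_a$ have mutual distances at least $1/B$. Suppose each $S-\zeta_a$ has at least $\rho$ singular values not exceeding $\epsilon\le B^{-7m}$. Then there is a real $\tilde S$ with*
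$$\|\tilde S-S\|\le B^{7m}\epsilon,\qquad \dim\ker(\tilde S-\zeta_a)\ge\rho\quad\text{for all }a .$$

*Proof.* Choose $V$ with $\rho$ orthonormal columns and $\|(S-\zeta_1)V\|\le\epsilon$. For $x=Vp+\bar Vq$, applying $S-\bar\zeta_1$ gives
$$|p|/B\le2B|x|+\epsilon(|p|+|q|).$$
The same bound holds for $|q|/B$. Thus $|p|+|q|\le8B^2|x|$.

Let $\mathcal W$ be the span of the columns of $V$ and $\bar V$. Define $E$ by
$$EV=-(S-\zeta_1)V,\qquad E\bar V=-(S-\bar\zeta_1)\bar V,\qquad E|_{\mathcal W^\perp}=0 .$$
It commutes with complex conjugation, so it is real, and $\|E\|\le8B^2\epsilon$. In a real orthonormal basis adapted to $\mathcal W$,
$$S+E=\begin{pmatrix}S_{11}&S_{12}\\0&S'\end{pmatrix}.$$
The blocks $S_{12}$ and $S'$ are blocks of $S$, so their norms are at most $B$. For $a\ge2$, we have $\|(S_{11}-\zeta_a)^{-1}\|\le8B^3$.

For each $a\ge2$ there is a $\rho$-dimensional space of vectors $x=(x_1,x')$ with $|(S+E-\zeta_a)x|\le9B^2\epsilon|x|$. The first block row gives
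$$|x_1|\le8B^3\big(B|x'|+9B^2\epsilon|x|\big),$$
and hence $|x|\le18B^4|x'|$. So $x\mapsto x'$ is injective on this space, and the second block row gives $|(S'-\zeta_a)x'|\le B^7\epsilon|x'|$.

Thus $S'$ satisfies the hypotheses for $\zeta_2,\dots,\zeta_m$, with $B^7\epsilon$ in place of $\epsilon$. Iterate. Later changes affect only $S'$, so they preserve the eigenvectors already made. Eigenvectors of the modified $S'$ lift to the full matrix because $S_{11}-\zeta_a$ is invertible. The total change is at most $8B^2\epsilon\sum_{a=0}^{m-1}B^{7a}\le B^{7m}\epsilon$. ∎

### B′. Codimension against trained parameters

The use of tubes around algebraic sets to study ill-conditioning goes back to Demmel and others [16]. We need the following theorem of Basu and Lerario [17, Theorem 1.1]. Let $Z\subset\mathbb R^n$ be a common zero set of polynomials of degree at most $d$, with dimension at most $n-\kappa$. If $x$ is uniform in a ball of radius $\varrho$, then
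$$\mathbb P\{\operatorname{dist}(x,Z)\le\epsilon\}\le4\Big(\frac{4nd\epsilon}{\varrho}\Big)^{\kappa}\Big(1+\frac{(4d+1)\epsilon}{\varrho}\Big)^{n-\kappa}.\tag{10}$$

Set $\xi=b^{-2}$.

**Proposition 6.** *With high probability, the following holds for every admissible $(T,H)$. For all $y\in[-b^{10},b^{10}]$ outside a set of Lebesgue measure at most $Cb^{-7}$, and all integers $m\ge1$,*
$$\#\{j:s_j(P(\xi+iy))\le b^{-110m}\}\le\sqrt{3N/m}.\tag{11}$$

*Proof.* For $m\le3N$, put $\rho=\lceil\sqrt{3N/m}\,\rceil$. Call $y$ *$m$-bad* if the count in (11) is at least $\rho$. We first show that, with high probability, no admissible pair has $m$ consecutive $m$-bad points in the grid $b^{-10}\mathbb Z\cap(0,b^{10}]$.

Suppose it does, and write $\zeta_a=\xi+iy_a$ for these points. Lemma 5 with $B=b^{11}$ gives a real $\tilde J$ within $b^{-33}$ of $J_0$ that belongs to
$$Z=\{S:\dim\ker(S-\zeta_a)\ge\rho\text{ for }a=1,\dots,m\}.$$
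The real and imaginary parts of minors define $Z$ by equations of degree at most $N$. To specify a complex matrix in $Z$, choose $m$ independent $\rho$-dimensional spaces of eigenvectors, and then its action on a complement. The complex dimension, and hence the dimension of the real locus, is therefore at most
$$m\rho(N-\rho)+N(N-m\rho)=N^2-m\rho^2\le N^2-3N .$$

Take an entrywise $b^{-33}$-net of the admissible pairs, of size at most $(2b^{34})^{2N}\le b^{69N}$. Let $(T',H')$ be a net point near $(T,H)$. The matrix $(T'\tilde J+I)H'^{-1}$ is within Frobenius distance $b^{-29}$ of $X=(TJ_0+I)H^{-1}$. Thus $X$ is within $b^{-29}$ of one of at most $3Nb^{20}b^{69N}$ deterministic algebraic sets, each an invertible affine image of some $Z$.

The law of $X$ is a mixture of uniform laws on centered balls in $\mathbb R^{N^2}$, with $N\varrho^2$ distributed as $\chi^2_{N^2+2}$. With high probability $\varrho\ge1$. Conditionally on such a radius, (10) with $\kappa=3N$ bounds the probability of each tube by $b^{-75N}$. The union bound tends to zero, proving the claim.

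Finally, $\det(P^*P-b^{-220m})$ is a polynomial of degree $2N$ in $y$, and the count in (11) is constant between its roots. The count is also even in $y$. So, apart from finitely many points, the $m$-bad set in $[-b^{10},b^{10}]$ consists of $O(N)$ intervals, each of length at most $(m+1)b^{-10}$. Summing over $m\le3N$ gives measure at most $CN^3b^{-10}\le Cb^{-7}$. Off these sets the count is zero at $m=3N$, and hence for all larger $m$. ∎

### C. Summary

At polynomial resolution in $b$, every admissible choice of timescales and gains has the predicted determinant. At finer resolution $e^{-t}$, with $t\ge110\ell$, training can depress only $O(\sqrt{N\ell/t})$ singular values at a typical frequency. Integrating up to $t\approx\log K$ will produce the square-root term in Theorem 1(b).

## IV. Transient amplification of stabilized Jacobians

### A. What each feedback loop can compensate

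We prove Theorem 1(b) and the lower bound in (a). The Poisson formula enters as it does in the sensitivity constraints of [13]. We may assume $\mathcal G\ge1/N$ and $K=K(J)<\infty$.

*Step 1: The observation point.* From (3), $0\le U\le2\ell$, the function $U$ is $b$-Lipschitz, and $U(z)=0$ for $|z|\ge b^2$. Using $\min(p,q)\le\sqrt{pq}$ in (4), we obtain
$$G(z)\le C\sqrt{\ell b\,\Re z},\qquad G(z)\le C\ell b^2/|z| .\tag{12}$$
Thus $\mathcal G=G(z_*)$ for some $z_*$ with $\Re z_*\ge b^{-5}$ and $|z_*|\le b^5$. The measure $\omega=\omega_{z_*}$ has density at most $b^5$ and gives mass at most $Cb^{-5}$ to $|y|>b^{10}$.

Since $K<\infty$, all eigenvalues of $J$ have nonpositive real part. The function
$$\Psi(z)=\log|\det(z+\xi-J)|-\sum_i\log|z+\xi+1/\tau_i|$$
is therefore bounded and harmonic on $\Re z\ge0$, so
$$\int[\Psi(z_*)-\Psi(iy)]\,\omega(dy)=0 .\tag{13}$$

*Step 2: Separating the controlled directions.* Let $|y|\le b^{10}$, $\zeta=\xi+iy$ and $\zeta_*=\xi+z_*$. The Laplace transform of $e^{tJ}$ gives $\|(\zeta-J)^{-1}\|\le K/\xi$.

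Choose $Q$ with $r$ orthonormal columns whose span contains the range of $J-J_0$. Let the rows of $\Pi$ be an orthonormal basis of the complement. Then $\Pi(\zeta-J)=\Pi P(\zeta)$, and all singular values of this matrix are at least $\xi/K$.

Write $\operatorname{vol}$ for the product of singular values. Let the columns of $W$ be an orthonormal basis of $\ker\Pi P(\zeta)$, and put $S=Q^{\mathsf T}(\zeta-J)W$. Then
$$|\det(\zeta-J)|=\operatorname{vol}(\Pi P(\zeta))\,|\det S|,\qquad WS^{-1}=(\zeta-J)^{-1}Q .$$
Also,
$$QQ^{\mathsf T}(\zeta_*-J)=(\zeta-J)+(\zeta_*-\zeta)-\Pi^{\mathsf T}\Pi P(\zeta_*).$$
Multiplying by $(\zeta-J)^{-1}$ shows that $\|S^{-1}Q^{\mathsf T}(\zeta_*-J)\|\le Kb^{14}$, whatever the size of $M$. Hadamard's inequality for the two blocks of rows now yields
$$\frac{|\det(\zeta_*-J)|}{|\det(\zeta-J)|}\le(Kb^{14})^r\,\frac{\operatorname{vol}(\Pi P(\zeta_*))}{\operatorname{vol}(\Pi P(\zeta))}.$$
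Apply Lemma 4 with $A=110$ to both volumes. Since $N|U(z+\xi)-U(z)|\le1$, we obtain
$$\Psi(z_*)-\Psi(iy)\le r\log K+N[U(z_*)-U(iy)]+d(y)+C\mathcal E,\tag{14}$$
where
$$d(y)=\sum_j\log_+\frac{b^{-110}}{s_j(\Pi P(\xi+iy))}.$$

*Step 3: The small singular values.* By interlacing, $\Pi P$ has no more singular values below any threshold than $P$ has. None of its singular values is below $\xi/K$. Outside the exceptional set of Proposition 6, therefore,
$$d(y)\le110\,\ell\sum_{1\le m\le\log(K/\xi)/(110\ell)}\sqrt{3N/m}\le C\sqrt{N\ell\log K}+C\ell\sqrt N .$$
The excluded values of $y$, including $|y|>b^{10}$, have $\omega$-measure at most $Cb^{-2}$.

For deterministic $(T,H)$, the measure $\omega$ is deterministic. In that case (9), Fubini's theorem and Markov's inequality give more. With high probability, $s_{\min}(P(\xi+iy))>b^{-110}$ outside a set of $\omega$-measure $b^{-2}$. There $d(y)=0$ for every $\Pi$.

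*Step 4: Integration.* Comparing linear factors in the definition of $\Psi$ gives, for every $y$,
$$\Psi(z_*)-\Psi(iy)\le2N\log(1+|z_*-iy|/\xi).$$
The right side has $L^2(\omega)$ norm at most $CN\ell$. By Cauchy–Schwarz, the excluded values contribute at most $C\ell$ to (13). They contribute at most $C\ell$ to the integral of $N|U(z_*)-U(iy)|$ as well. Substituting (14) on the remaining values gives
$$0\le r\log K-N\mathcal G+C\sqrt{N\ell\log K}+C\mathcal E .$$
This is (b). For deterministic $(T,H)$ the square-root term is absent, which is the lower bound in (a). ∎

### B. Feedback that attains the bound

The Green function of the right half-plane is
$$\Gamma(z,\mu)=\log\Big|\frac{z+\bar\mu}{z-\mu}\Big|\ge0 .$$
We combine the classical reflection of unstable poles with the partition argument behind Mills' lemma on interpolating sequences [18, Chapter X].

**Lemma 7.** *Let $J_0$ be real, with simple spectrum that avoids the imaginary axis. Let $V$ be a matrix of unit eigenvectors. For $r\ge1$ there is a real, asymptotically stable $J$ with $\operatorname{rank}(J-J_0)\le r$ and*
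$$\log K(J)\le\log\big(N\|V\|\|V^{-1}\|\big)+\max_\lambda\Big[\Gamma(\lambda,\bar\lambda)+\frac1r\sum_{\mu\ne\lambda}\Gamma(\lambda,\mu)\Big].\tag{15}$$
*Here $\lambda,\mu$ run over the unstable eigenvalues. The term $\Gamma(\lambda,\bar\lambda)$ is omitted for real $\lambda$, and an empty maximum is zero.*

*Proof.* Partition the unstable eigenvalues into $r$ classes, possibly empty and each closed under conjugation. Choose the partition to minimize the sum of $\Gamma$ over distinct pairs in the same class. Moving $\{\lambda,\bar\lambda\}$ to another class cannot lower that sum. By conjugation symmetry, the sum of $\Gamma(\lambda,\mu)$ over the other members of the class of $\lambda$ is at most the bracket in (15).

Consider one class $\lambda_1,\dots,\lambda_n$, and put $\Delta=\operatorname{diag}(\lambda_j)$. Define the Blaschke product $\mathcal B$ by
$$\frac1{\mathcal B(z)}=\prod_j\frac{z+\bar\lambda_j}{z-\lambda_j}=1+\sum_l\frac{c_l}{z-\lambda_l},\qquad |c_l|=2\Re\lambda_l\,\exp\sum_{j\ne l}\Gamma(\lambda_l,\lambda_j).$$
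Set $p_j=\sqrt{2\Re\lambda_j}$ and $q_j=-c_j/p_j$. The matrix $\Delta+pq^{\mathsf T}$ has eigenvalues $-\bar\lambda_j$, and its resolvent is
$$(z-\Delta)^{-1}+\mathcal B(z)\,(z-\Delta)^{-1}pq^{\mathsf T}(z-\Delta)^{-1}.$$
Represent its exponential by a contour integral in the left half-plane. The first term is holomorphic there and contributes nothing. For the second, move the contour to the imaginary axis, where $|\mathcal B|=1$. Since $\int|iy-\lambda|^{-2}dy=\pi/\Re\lambda$, Cauchy–Schwarz gives
$$\big|[e^{t(\Delta+pq^{\mathsf T})}]_{jl}\big|\le\frac{|q_l|}{p_l}=\exp\sum_{j'\ne l}\Gamma(\lambda_l,\lambda_{j'}).$$

Make this rank-one change in each class, leave the stable eigenvalues alone, and transform back with $V$. Choosing conjugate eigenvectors for conjugate eigenvalues makes each change real. This proves (15). ∎

We use the following consequence of [19]; see also [20]. There is an absolute $C$ such that, if $S$ is real with $\|S\|\le1$ and $0<\delta<1$, then with high probability $S+\delta X$ has eigenvalue gaps at least $(\delta/N)^C$, and its matrix $V$ of unit eigenvectors satisfies $\|V^{-1}\|\le(N/\delta)^C$. The probability bound is uniform in $S$ and $\delta$.

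For deterministic admissible $(T,H)$, the entries of $J_0$ are independent Gaussians with variances at least $b^{-4}/N$. Hence $J_0$ has the law of $J_1+b^{-2}X'$, where $X'$ is a copy of $X$ independent of $J_1$, and $\|J_1\|\le5b^2$ with high probability. Conditioning on $J_1$ and rescaling, we find that with high probability the gaps of $J_0$ are at least $b^{-C}$ and $\|V\|\|V^{-1}\|\le b^C$. Almost surely no eigenvalue lies on the imaginary axis. All terms of (15) except the sum are therefore $O(\ell)$.

To bound the sum, let $f(z)=\det P(z)/\prod_i(z+1/\tau_i)$. The Poisson–Jensen formula reads
$$\sum_{\Re\mu>0}\Gamma(z,\mu)=\int\log|f(iy)|\,\omega_z(dy)-\log|f(z)| .\tag{16}$$
Lemma 4 with $r=0$ gives $\log|f(iy)|\le NU(iy)+C\ell^2N^{3/4}$ for $|y|\le b^{11}$. For larger $|y|$, we have $\log|f(iy)|\le1$ directly.

Take a deterministic net of mesh $b^{-C}/(4N)$ in $\{\Re z>0,\ |z|\le5b^2\}$. By (9) and a union bound, there is an absolute $A$ such that, with high probability, $s_{\min}(P(z))\ge b^{-A}$ throughout the net. Lemma 4 then bounds (16) by $N\mathcal G+C\ell^2N^{3/4}$ at every net point.

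Replacing an unstable eigenvalue $\lambda$ by a nearest net point changes $\sum_{\mu\ne\lambda}\Gamma(\lambda,\mu)$ by at most $1$, because of the gap bound. Inserting this in (15) yields $r\log K(J)\le N\mathcal G+C\mathcal E$. This completes the proof of Theorem 1. ∎

### C. Bounded timescales: the edge after training

*Proof of Corollary 3.* The hypotheses force $x\le R$, so $\varepsilon\le1+x\tau_i\le1+R^2$. Conjugating $J-x$ by $I+xT$ gives a matrix of the form (2), with the same $X$ and $M$ and with
$$\tau_i'=\frac{\tau_i}{1+x\tau_i},\qquad h_i'=\frac{h_i}{1+x\tau_i},\qquad \langle h'^2\rangle\ge1+\varepsilon .$$
The conjugation changes the peak amplification by a bounded factor. The new parameters are admissible with $\ell=(R+1)\log N$.

The functional $\mathcal G$ is defined for any probability law of $(\tau',h')$ on a fixed compact subset of $(0,\infty)\times[0,\infty)$. It is weakly continuous, because $U$ depends continuously on the law, uniformly in $z$. Being a continuous supremum of subharmonic functions, $U$ is subharmonic, so $G\ge0$.

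If $\mathcal G=0$, then $U$ is harmonic. As it vanishes for large $|z|$, it vanishes identically, which forces $\langle h'^2\rangle\le1$. By compactness, $\mathcal G\ge c_0(\varepsilon,R)>0$ for our parameters. If $c$ is small, Theorem 1(b) gives
$$c_0N/2\le r\log K+C\sqrt{N\ell\log K},$$
and hence $\log K\ge c'N/(r+\ell)$. ∎

### D. Broad timescales: the optimal distribution

For $0\le q\le1$, put
$$\alpha(q)=\arctan\sqrt{(g^2q-1)_+}.$$
Direct integration gives $\gamma(g)=\frac12\int_0^1\alpha(q)^2dq$. Appendix B proves the following deterministic statement.

**Proposition 8.** *Fix $g>1$. If $\Lambda\to\infty$ and $\Lambda=o(N)$, then*
$$\Lambda\inf\{\mathcal G(T,gI):1\le\tau_i\le e^\Lambda\}\to\gamma(g).$$
*The limit is approached by approximations to the quantile profile*
$$\log\tau(q)=\frac{\Lambda}{2\gamma(g)}\int_0^q\alpha(q')^2dq' .\tag{17}$$

*Proof of Theorem 2.* A common rescaling of the timescales does not change $K$, so we may take $1\le\tau_i\le e^\Lambda$. The hypotheses give $\mathcal E=o(N/\Lambda)$. Proposition 8 and Theorem 1(a) give the upper bound.

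For the lower bound, it suffices to consider $J$ with $\log K(J)\le2\gamma N/(r\Lambda)$. For such $J$,
$$\sqrt{N\ell\log K(J)}\le\frac{CN}{\Lambda}\sqrt{\frac{\Lambda\ell}{r}}=o(N/\Lambda).$$
Theorem 1(b) and Proposition 8 then give $r\log K(J)\ge(\gamma-o(1))N/\Lambda$, uniformly in $T$ and $M$. ∎

## V. Discussion and outlook

Timescale heterogeneity leaves the predicted onset of instability unchanged, but it reduces the cost of controlling the instability. In the regime of Theorem 2, doubling the number of decades of timescales is worth as much as doubling the number of feedback loops. The reason is visible in Lemma 7: unstable modes at widely separated frequencies interact weakly through $\Gamma$, so one loop can serve them all.

The profile (17) divides the network into two populations. The fastest fraction $1/g^2$, which on its own is just critical, uses none of the timescale range. The remaining neurons are slower and broadly distributed. The networks of [1,2] also develop a slow, diverse population, although we do not claim that their training solves this optimization problem. Their timescales span only a fixed interval. In that setting, Corollary 3 shows that polynomial amplification requires either $\langle h^2\rangle\le1+o(1)$ or feedback of rank at least of order $N/\log N$.

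Our results concern the linearized dynamics. The feedback we construct can have exponentially large entries and need not obey Dale's law. Corollary 3 is one-sided, since it does not exclude trained outliers to the right of the predicted edge.

Three questions remain open.

1. The exact exponent with trained placement is unknown when $r$ is bounded. For $r=0$, we do not know whether a polynomial range of timescales can stabilize a supercritical network at all.
2. The restriction $\Lambda=o(N^{1/12})$ comes from our error terms, and we do not know the full range of validity of Theorem 2.
3. The tube estimate and the eigenvector bounds use continuously distributed couplings. An extension to the bounded-degree ensemble of [2] needs new arguments. Even for equal timescales and weights, the edge at bounded degree was established only recently [21].

## Appendix A: Gaussian averages

We prove (8) and (9). The method combines an exact second moment with the negative second moment identity of Tao and Vu [22]. Touboul [23] uses the same ingredients to prove self-averaging of determinants for a fixed real deformation.

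*Step 1: The second moment.* Expand $\det(D-X)$ in principal minors of $X$. Distinct monomials are orthogonal, so
$$\mathbb E|\det Y|^2=\sum_{S\subset[N]}\frac{|S|!}{N^{|S|}}\prod_{i\notin S}|D_i|^2=\int_0^\infty e^{-t}\prod_i\Big(|D_i|^2+\frac tN\Big)dt .$$
The integrand has maximum $e^{2L(D)}$. The product increases with $t$, while the logarithmic derivative of the integrand is at most $-1/2$ for $t\ge2N$. Therefore
$$e^{2L(D)}\le\mathbb E|\det Y|^2\le(2N+2)e^{2L(D)} .$$
Since $\varphi_\eta\ge\log|\det Y|$, inequality (7) with $t=2$ gives $\mathbb E\varphi_\eta\ge L(D)-1/(4\eta^2)$. Jensen's inequality gives $\mathbb E\log|\det Y|\le L(D)+C\log N$.

*Step 2: Distances between rows.* Delete $j$ rows of $Y$ to obtain $Y'$. Then $\sum_is_i(Y')^{-2}=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ of $Y'$ to the span of its other rows.

Conditionally on those rows, $d_i^2$ is a nonnegative quadratic function of the real Gaussian row. Its quadratic part is the real part of an orthogonal projection of rank at least $j+1$. That real matrix has eigenvalues in $[0,1]$ with sum at least $j+1$. Completing the square and using concavity of the logarithm gives
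$$\mathbb Ee^{-td_i^2}\le(1+2t/N)^{-(j+1)/2}.$$
For $j=0$, Markov's inequality gives $\mathbb P\{d_i\le\epsilon\}\le2\sqrt N\epsilon$. Hence $\mathbb P\{s_{\min}(Y)\le\epsilon\}\le2N^2\epsilon$, which implies (9). For $j\ge2$, integration over $t$ gives $\mathbb Ed_i^{-2}\le N/(j-1)$.

*Step 3: Removing the regularization.* By interlacing,
$$2(\varphi_\eta-\log|\det Y|)\le j\log\big(1+\eta^2s_{\min}(Y)^{-2}\big)+\eta^2\sum_is_i(Y')^{-2}.$$
With $j=\lceil N^{3/4}\rceil$, the expectation is at most $CN^{3/4}\log N$. Together with Step 1, this proves (8).

## Appendix B: Optimization over timescale distributions

We prove Proposition 8. Constants here may depend on $g$. With $a=g^2u$,
$$U(z)=\max_{0\le a\le g^2}F(a,z),\qquad F(a,z)=\frac12\Big\langle\log\Big(1+\frac a{|1+z\tau|^2}\Big)\Big\rangle-\frac a{2g^2}.$$

### 1. A bound for every distribution

We first show that, for all timescales,
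$$\int_0^\infty G(x)\,\frac{dx}x\ge\gamma(g).\tag{B1}$$

*Step 1: A sum rule.* The function $V(t)=U(ie^t)$ decreases from $U(0)$ to $0$. The Poisson term in $G(e^t)$ is the convolution of $V$ with the even probability density $1/(\pi\cosh v)$. We have $\int[V(t+v)-V(t)]dt=-vU(0)$, with an integrand of constant sign. Fubini's theorem therefore gives
$$\int_0^\infty G(x)\frac{dx}x=\int_0^\infty[U(ix)-U(x)]\frac{dx}x .$$

*Step 2: Using the real saddle at the imaginary frequency.* Let $a(x)$ maximize $F(a,x)$. It decreases continuously from $g^2-1$ to $0$, strictly while positive. Denote its inverse by $x(a)$. Put $\beta=1+a$ and
$$\psi_a(x)=\int_0^x\frac{dt}{(t^2+\beta)(t^2+2t+\beta)},\qquad v_a(x)=1-\frac{\beta}{x^2+2x+\beta}.$$
Stationarity of $F$ says that
$$\langle v_a(x(a)\tau)\rangle=1-\beta/g^2.\tag{B2}$$
Now use $U(ix)\ge F(a(x),ix)$. Write $F(a(x),ix)-F(a(x),x)$ as the integral of its $a$-derivative, and exchange the two integrals. This gives
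$$\int_0^\infty G(x)\frac{dx}x\ge\int_0^{g^2-1}\langle\psi_a(x(a)\tau)\rangle\,da .\tag{B3}$$

*Step 3: A pointwise comparison.* Partial fractions give
$$\psi_a(\infty)=\frac{\arctan\sqrt a}{2\beta\sqrt a}=\frac d{da}\,\frac{\arctan^2\sqrt a}2 .\tag{B4}$$
We claim that $\psi_a(x)\ge\psi_a(\infty)v_a(x)$. Consider
$$k(x)=2\beta\,\frac{\psi_a'(x)}{v_a'(x)}=\frac{x^2+2x+\beta}{(1+x)(x^2+\beta)} .$$
We have $k(0)=1$, $k(\infty)=0$, and $k\ge1$ when $x^2\le2-\beta$. When $x^2>2-\beta$,
$$(\log k)'\le\frac2{x^2+2x+\beta}-\frac1{1+x}<0 .$$
So $k$ crosses the level $2\beta\psi_a(\infty)\in(0,1)$ exactly once. The difference $\psi_a-\psi_a(\infty)v_a$ first increases and then decreases. It vanishes at $0$ and at $\infty$, which proves the claim.

Combining the claim with (B2)–(B4) and integrating by parts, we get
$$\int_0^\infty G(x)\frac{dx}x\ge\frac1{2g^2}\int_0^{g^2-1}\arctan^2\sqrt a\;da=\gamma(g).$$

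*Step 4: Restricting the frequency range.* Suppose $1\le\tau_i\le e^\Lambda$. Then $U$ is bounded, is $e^\Lambda$-Lipschitz, and vanishes for $|z|\ge g$. As in (12), $G(x)\le C\min\{\sqrt{xe^\Lambda},1/x\}$. The part of (B1) outside $[e^{-\Lambda}\Lambda^{-2},\Lambda]$ is thus at most $C/\Lambda$. Hence
$$(\Lambda+3\log\Lambda)\,\mathcal G\ge\gamma(g)-C/\Lambda ,$$
which is the required lower bound.

### 2. Distributions that approach the bound

Let $\Lambda^{-1}\log\tau$ have a density $p$ that is continuous on $\mathbb R$ and supported in $[0,1]$. Let $q(\theta)$ be its distribution function. Replacing this law by its $N$ quantiles changes $U$ and $\mathcal G$ by $O(1/N)$, because the integrand of $F$ is bounded and monotone in $\tau$. We may therefore work with the continuous law.

Write $z=e^{-\Lambda\theta+i\phi}$, with $\theta\in\mathbb R$ and $|\phi|\le\pi/2$. Define
$$\mathcal I(a,\phi)=\int_{\mathbb R}\Big[\log\Big(1+\frac a{|1+e^{t+i\phi}|^2}\Big)-\mathbf 1_{t<0}\log(1+a)\Big]dt .$$
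The integrand is bounded by $Ce^{-|t|}$. Uniform continuity of $p$ gives, uniformly in $a,\theta,\phi$,
$$F(a,z)=\frac{q(\theta)}2\log(1+a)-\frac a{2g^2}+\frac{p(\theta)}{2\Lambda}\mathcal I(a,\phi)+o(1/\Lambda).$$
The first two terms have the unique maximizer $a_\theta=(g^2q(\theta)-1)_+$. Call their maximum $U_0(\theta)$. Its derivative, $\frac12p(\theta)\log(1+a_\theta)$, is bounded and uniformly continuous. By compactness, the maximizer of $F$ converges uniformly to $a_\theta$. Thus
$$U(z)=U_0(\theta)+\frac{p(\theta)}{2\Lambda}\mathcal I(a_\theta,\phi)+o(1/\Lambda).$$

Under $\omega_z$, the variable $\log(|y|/|z|)$ has uniformly exponential tails. It is also symmetric, by inversion in the circle of radius $|z|$ about the origin. Poisson averaging therefore changes $U_0$ by only $o(1/\Lambda)$, and
$$G(z)=\frac{p(\theta)}{2\Lambda}\big[\mathcal I(a_\theta,\pi/2)-\mathcal I(a_\theta,\phi)\big]+o(1/\Lambda).$$
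The bracket is largest at $\phi=0$. By (B4), it then equals $\arctan^2\sqrt{a_\theta}$. Consequently
$$\Lambda\mathcal G\to\tfrac12\max_\theta\,p(\theta)\,\alpha(q(\theta))^2 .$$

Finally, for $\varepsilon>0$, define a quantile function by $\theta(0)=0$ and
$$\theta'(q)=\frac{\alpha(q)^2+\varepsilon/\sqrt{q(1-q)}}{2\gamma(g)+\pi\varepsilon}.$$
Then $\theta(1)=1$. The density $p=1/\theta'$ is continuous and vanishes at both endpoints, and $p\,\alpha^2\le2\gamma(g)+\pi\varepsilon$. Letting $\varepsilon\to0$ proves the upper bound and gives the profile (17). ∎

## References

[1] N. Rungratsameetaweemana, R. Kim, T. Chotibut and T. J. Sejnowski, Proc. Natl. Acad. Sci. USA **122** (2025) e2316745122.

[2] T. Chotibut, O. Evnin and W. Horinouchi, *Random matrix theory of sparse neuronal networks with heterogeneous timescales*, arXiv:2512.12767.

[3] Y. Ahmadian, F. Fumarola and K. D. Miller, *Properties of networks with partially structured and partially random connectivity*, Phys. Rev. E **91** (2015) 012820.

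[4] T. Gibbs, J. Grilli, T. Rogers and S. Allesina, *The effect of population abundances on the stability of large random ecosystems*, arXiv:1708.08837.

[5] R. M. May, *Will a large complex system be stable?*, Nature **238** (1972) 413.

[6] H. Sompolinsky, A. Crisanti and H.-J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. **61** (1988) 259.

[7] M. E. Fisher and A. T. Fuller, *On the stabilization of matrices and the convergence of linear iterative processes*, Proc. Cambridge Philos. Soc. **54** (1958) 417.

[8] A. B. Duthie, *Component response rate variation underlies the stability of highly complex finite systems*, arXiv:1806.01029.

[9] S. Abulikemu, J. Suckling and M. Mamalakis, *Intrinsic timescale placement shapes temporal computation and learning in recurrent networks*, arXiv:2611.41851.

[10] D. Sussillo and L. F. Abbott, *Generating coherent patterns of activity from chaotic neural networks*, Neuron **63** (2009) 544.

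[11] W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control **12** (1967) 660.

[12] G. Hennequin, T. P. Vogels and W. Gerstner, *Optimal control of transient dynamics in balanced networks supports generation of complex movements*, Neuron **82** (2014) 1394.

[13] J. S. Freudenberg and D. P. Looze, *Right half plane poles and zeros and design tradeoffs in feedback systems*, IEEE Trans. Automat. Control **30** (1985) 555.

[14] F. Pasqualetti, S. Zampieri and F. Bullo, *Controllability metrics, limitations and algorithms for complex networks*, IEEE Trans. Control Netw. Syst. **1** (2014) 40.

[15] A. Olshevsky, *Eigenvalue clustering, control energy, and logarithmic capacity*, Systems Control Lett. **96** (2016) 45.

[16] J. W. Demmel, *The probability that a numerical analysis problem is difficult*, Math. Comp. **50** (1988) 449.

[17] S. Basu and A. Lerario, *Hausdorff approximations and volume of tubes of singular algebraic sets*, Math. Ann. **387** (2023) 79.

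[18] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981).

[19] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations*, arXiv:2005.08930.

[20] V. Jain, A. Sah and M. Sawhney, *On the real Davies' conjecture*, Ann. Probab. **49** (2021) 3011.

[21] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[22] T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: universality of ESDs and the circular law*, Ann. Probab. **38** (2010) 2023.

[23] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.
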